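\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hr}{\par\noindent\rule{\textwidth}{0.4pt}\par\noindent}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Resolution Limit of Phase-less Frequency Recovery Is Three DFT Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an $n$-dimensional vector is a sum of $s$ complex exponentials with unknown off-grid frequencies, and that only the magnitude of its Fourier transform is measured. Kapetanovi\'c showed that noiseless measurements determine the frequencies when $n\geq 4s-1$. We find the exact separation at which they can be determined in noise. It is three bins of the discrete Fourier transform (DFT), whereas two bins is the known threshold when phases are measured. If the frequencies are at least three bins apart, their dependence on the data is Lipschitz, with a constant that is polynomial in $s$ and independent of $n$. This holds for all amplitudes, for any number of snapshots and for any correlation between the sources. A semidefinite program then recovers the number of frequencies, their positions and their powers in polynomial time. At any fixed separation below three bins, there are two signals with clearly different frequencies whose power spectra differ by an amount that is exponentially small in $s$, relative to the power of the source to be located. With two snapshots, or with one snapshot observed at the DFT bins, the data can even be identical, and this occurs with $n/4+O(1)$ frequencies. Hence, for these two kinds of data, the condition $n\geq4s-1$ is optimal up to an additive constant at every separation below three bins, and it is unnecessary from three bins on.
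\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\bm F(\bm\theta)$ be the $n\times s$ Fourier matrix with entries $\theta_l^k$, $0\leq k\leq n-1$, where $\theta_0,\ldots,\theta_{s-1}$ are distinct points on the unit circle. We write $\theta_l=e^{2\pi i t_l/n}$, so the \textit{frequencies} $t_l\in\mathbb R/n\mathbb Z$ are measured in DFT bins. Given $J\geq1$ \textit{snapshots} $\bm x^j=\bm F(\bm\theta)\bm g^j$, the observed quantity is the power spectrum
\begin{align}
\label{eq:model}
y(t)=\frac1{n^2}\sum_{j=1}^J\left|\bm F(z)^T\bm F(\bm\theta)\bm g^j\right|^2,\qquad z=e^{-2\pi i t/n}.
\end{align}
The task is to find the set $\T=\{t_l\}$ and the \textit{powers} $b_l=\sum_j|g_l^j|^2>0$. For $J=1$, $y$ is the periodogram of one signal. It is also the power received by a uniform linear array that steers its beam toward $t$. As $n\to\infty$, it becomes the intensity image of coherent point sources seen through a slit. Several snapshots describe power that is summed over polarizations or time, or sources whose correlation is unknown.

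We call the frequencies together with their amplitudes a \textit{model}. A model is \textit{$\Delta$-separated} if every cyclic gap between consecutive frequencies is at least $\Delta$; a single frequency has the gap $n$. Let $d(\cdot,\cdot)$ denote distance modulo $n$. We ask for which $\Delta$ there is a constant $C$ such that
\begin{align}
\label{eq:stable}
b_l\min\{1,d(t_l,\T')\}\leq(2s)^C\,\|y-y'\|_\infty\qquad\text{for all }l,
\end{align}
for all $n$ and $s$ and all pairs of $\Delta$-separated models with at most $s$ frequencies each. Primes refer to the second model. Inequality (\ref{eq:stable}) says that every source that exceeds the noise by a polynomial factor can be located. We call the infimum of such $\Delta$ the \textit{resolution limit}.

For linear measurements this question is well understood. After the work of Donoho \cite{donoho} and of Cand\`es and Fernandez-Granda \cite{cfg}, Moitra \cite{moitra} proved that with $2m+1$ consecutive samples the noise amplification changes from polynomial to exponential when the separation drops below a fraction $1/m$ of the circle; see also \cite{liao}. In our units, the threshold is two bins when $\bm x$ itself is observed. If the sources are known to be uncorrelated, then $y$ is linear in the powers and gives $2n-1$ weighted Fourier coefficients of $\sum_lb_l\delta_{t_l}$, so the threshold is one bin. Chen and Moitra \cite{chenmoitra} study this incoherent case for a circular aperture.

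For coherent or correlated sources, (\ref{eq:model}) contains about $s^2$ unknown interference terms, and these results do not apply. Kapetanovi\'c \cite{kap} observed that all these terms fit into a rational function with $O(s)$ coefficients. For $J=1$ and $n\geq4s-1$, he recovered the frequencies and their relative powers from $4s-1$ noiseless samples on a shifted DFT grid by solving a linear system. Noise is not analyzed there. Other work on phase-less recovery of spikes observes $|x_k|$ instead of the spectrum and uses on the order of $s^2$ samples \cite{ceg,beinert}, or adds designed interference measurements \cite{salehi,bodmann}. We are not aware of an earlier sharp separation threshold for (\ref{eq:model}).

\subsection{Contributions}
We prove that the resolution limit of (\ref{eq:model}) equals three for every $J\geq1$. In more detail, the results are as follows.
\begin{enumerate}[label=\arabic*.]
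\item Let the separation be at least three bins, and let $J$ be arbitrary.
\begin{enumerate}[label=\alph*.]
\item Inequality (\ref{eq:stable}) holds with an absolute constant $C$. No assumption is made on the phases or on the strengths of the other sources.
\item If the powers lie in $[1,b_{\max}]$ and the noise level $\epsilon$ is below an inverse polynomial in $s$ and $b_{\max}$, a polynomial-time algorithm finds $s$. It also finds the frequencies and powers with error $\mathrm{poly}(s,b_{\max})\,\epsilon$.
\end{enumerate}
\item Let the separation be any $\Delta<3$.
\begin{enumerate}[label=\alph*.]
\item For all large $n$, two models with different frequency sets, each of size at most $n/4+O_\Delta(1)$, can give identical data. This holds for $J=2$ with the whole spectrum, and for $J=1$ with the $n$ DFT magnitudes.
\item Already for $J=1$ with the whole spectrum, (\ref{eq:stable}) fails by a factor exponential in $s$, for all large $s$ and all $n\geq4s-1$.
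\end{enumerate}
\end{enumerate}
Thus the thresholds are one bin for uncorrelated intensities, two bins for the complex signal, and three bins for coherent or arbitrarily correlated intensities. Result 1 allows up to $n/3$ frequencies, which is beyond the range of \cite{kap}.

Our starting point is the rational representation of \cite{kap}. The new ingredient is that its double poles have \textit{positive} coefficients. We multiply it by a test function whose poles are sampling points, chosen so that all residues at the frequencies have the same sign. Three samples per gap are what this choice requires. The algorithm replaces the linear system of \cite{kap} by an inequality. That such an inequality is convex is a classical observation in rational approximation \cite{cheney}.

One qualification applies to result 2.b. Its single-snapshot examples contain auxiliary sources on whose power we give no bound, which (\ref{eq:stable}) permits. For $J=2$, and for $J=1$ with DFT magnitudes, all powers in our examples are bounded by a constant depending only on $\Delta$. We do not know whether bounded powers or identical data are possible up to three bins for $J=1$ with the whole spectrum. We have not optimized the exponent $C$.

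\subsection{Organization}
Section \ref{sec:above} states and derives two results for separation at least three. Section \ref{sec:below} does the same for two results below three. The letters $C$ and $c$ denote positive absolute constants, and $C_\Delta$ depends only on $\Delta$. Their values may change from line to line.

\section{Separation of at Least Three Bins}
\label{sec:above}
The first result compares two models through their DFT magnitudes.
\hr
\textbf{R1}: Consider two $3$-separated models with at most $s$ frequencies each and any numbers of snapshots. For every $t_l\in\T$,
\begin{align}
\label{eq:R1}
b_l\sin^2(\pi t_l)\min\{1,d(t_l,\T')\}\leq(2s)^C\max_{j\in\mathbb Z}|y(j)-y'(j)|.
\end{align}
The factor $\sin^2(\pi t_l)$ can be removed if the maximum is taken over $\frac12\mathbb Z$. In particular, (\ref{eq:stable}) holds.
\hr
Let $\mathbb P_k$ be the space of real trigonometric polynomials with period $n$ and degree at most $k$, so that $y\in\mathbb P_{n-1}$. The second result takes as input a uniform approximation of $y$. Interpolating $2n-1$ equispaced noisy samples gives one, at the cost of a factor $O(\log n)$ in the noise level.
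\hr
\textbf{R2}: Consider a $3$-separated model with $s$ frequencies, any number of snapshots, and powers in $[1,b_{\max}]$. Let $\tilde y\in\mathbb P_{n-1}$ satisfy $\|\tilde y-y\|_\infty\leq\epsilon$, where $0<\epsilon\leq(2sb_{\max})^{-C}$. From $\tilde y$ and $\epsilon$ one can compute, in time $\mathrm{poly}(n,\log(1/\epsilon))$, the number $s$ and estimates that satisfy
\begin{align*}
d(\hat t_l,t_l)+|\hat b_l-b_l|\leq(2sb_{\max})^C\epsilon,\qquad 0\leq l\leq s-1.
\end{align*}
\hr

\subsection{Derivation of \textbf{R1}}
We first put the representation of \cite{kap} in a real form that covers any number of snapshots. Define
\begin{align*}
\sigma(t)=\frac n\pi\sin\frac{\pi t}n,\qquad
\kappa(t)=\frac\pi n\cot\frac{\pi t}n,\qquad
K(t)=\frac{\sin\pi t}{\pi\sigma(t)}.
\end{align*}
Fix real representatives of the frequencies. Summing the geometric series in (\ref{eq:model}) gives
\begin{align}
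\label{eq:kernel}
y(t)=\sum_j\Big|\sum_lc_l^jK(t-t_l)\Big|^2=\sum_{k,l}\Gamma_{kl}K(t-t_k)K(t-t_l),
\end{align}
where $c_l^j=e^{i\pi(n-1)t_l/n}g_l^j$ and $\Gamma_{kl}=\re\sum_jc_k^j\overline{c_l^j}$. The matrix $\bm\Gamma$ is real and positive semidefinite, with $\Gamma_{ll}=b_l$. Every such matrix occurs for some $J$. Translating all frequencies while keeping the $c_l^j$ translates $y$.

Next, introduce the vectors
\begin{align*}
\bm u(t)=\begin{bmatrix}\cos\pi t\\ \sin\pi t\end{bmatrix},\qquad
\bm w(t)=\begin{bmatrix}\sin\pi t\\ -\cos\pi t\end{bmatrix},\qquad
\bm e_a(t)=\frac{\bm u(a)}{\pi\sigma(t-a)}.
\end{align*}
They satisfy $\bm w^T\bm u=0$ and $\bm w^T\bm e_a=K(t-a)$. Therefore
\begin{align}
\label{eq:R}
y=\bm w^T\bm R\bm w,\qquad \bm R=\sum_{k,l}\Gamma_{kl}\bm e_{t_k}\bm e_{t_l}^T.
\end{align}
On a grid $\tau+\mathbb Z$ the vector $\bm w$ is constant up to sign. If the grid avoids $\T$, then $y$ agrees on it with
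\begin{align}
\label{eq:rho}
\rho_\tau(t)=\bm w(\tau)^T\bm R(t)\bm w(\tau).
\end{align}
The function $\rho_\tau$ has a double pole at each $t_l$, with leading coefficient
\begin{align*}
\beta_l=\pi^{-2}\,b_l\sin^2\pi(t_l-\tau)>0.
\end{align*}

We call a meromorphic function \textit{decaying} if it has finitely many poles modulo $n$, satisfies $f(t+n)=f(t)$ (periodic) or $f(t+n)=-f(t)$ (antiperiodic), and tends uniformly to zero as $|\im t|\to\infty$. The functions $\bm e_a$, $\bm R$ and $\rho_\tau$ are decaying. Two facts will be used repeatedly. The residues of a periodic decaying function sum to zero over a period. A decaying function without poles is zero, by Liouville's theorem.

The following lemma controls the size of our test functions.
\begin{lemma}
\label{lem:product}
Let $n\geq3$, and let $\Phi(t)=\prod_i\sigma(t-a_i)/\sigma(t-p_i)$ have at most $3s$ factors, with $a_i,p_i$ real and $|a_i-p_i|\leq3$. Assume that every arc of length one contains at most three of the $a_i$, counted with multiplicity. For $|\im t|\leq1$, $|\Phi(t)|$ is within a factor $(2s)^C$ of
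\begin{align*}
\prod_{i:\ d(t,a_i)<6}\frac{d(t,a_i)}{d(t,p_i)},
\end{align*}
and this product has at most $36$ factors.
\end{lemma}
\begin{proof}
In this strip, $|\sigma(t-a)|$ is within a constant factor of $d(t,a)$, and $|\kappa(t-a)|\leq C/d(t,a)$. The first estimate handles the factors with $d(t,a_i)<6$. Since $\kappa$ is the logarithmic derivative of $\sigma$, each remaining factor satisfies
\begin{align*}
\Big|\log\big|\sigma(t-a_i)/\sigma(t-p_i)\big|\Big|\leq C/d(t,a_i).
\end{align*}
By the density assumption, these bounds sum to at most $C\log(2s)$.
\end{proof}

\begin{theorem}
\label{thm:test}
Let $\T$ and $\T'$ be disjoint $3$-separated sets of at most $s$ points each, containing no integers. There is a product $\Phi$ as in Lemma \ref{lem:product} whose zeros are the points of $\T\cup\T'$, whose poles are distinct integers, and whose derivative $\dot\Phi$ is positive on $\T$ and negative on $\T'$.
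\end{theorem}
\begin{proof}
Call $a'\in\T'$ and $a\in\T$ a \textit{pair} if they have representatives with $a'<a<j+2$, where $j=\lfloor a'\rfloor$. By separation, the interval $(j-1,j+3)$ then contains no other point of $\T$, and $(j-2,j+2)$ contains no other point of $\T'$. In particular, each point belongs to at most one pair. Let $\Phi$ be the product of the following factors, each shown with the set on which it is negative modulo $n$:
\begin{align*}
&\frac{\sigma(t-a')\sigma(t-a)}{\sigma(t-j+1)\sigma(t-j)}&&\text{for a pair,}&&(j-1,j)\cup(a',a);\\
&\frac{\sigma(t-a)}{\sigma(t-\lfloor a\rfloor)}&&\text{for an unpaired }a\in\T,&&(\lfloor a\rfloor,a);\\
&\frac{\sigma(t-a')}{\sigma(t-\lceil a'\rceil)}&&\text{for an unpaired }a'\in\T',&&(a',\lceil a'\rceil).
\end{align*}
None of these sets contains a point of $\T\cup\T'$. For the first, this follows from the two intervals above. For the other two, such a point would violate separation or create a pair. Hence, at each zero of $\Phi$, all the other factors are positive. The factor that vanishes passes from negative to positive at a point of $\T$, and from positive to negative at a point of $\T'$. This gives the signs.

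It remains to check that the poles are distinct. Two factors of the same kind have different poles, by separation. An equality $\lfloor a\rfloor=\lceil a'\rceil$ would make $a',a$ a pair. Finally, an unpaired point that uses the pole $j-1$ or $j$ of a pair would be a point of $\T$ in $(j-1,j+1)$ or a point of $\T'$ in $(j-2,j)$. Both were excluded above.
\end{proof}

We now prove \textbf{R1}. Both sides of (\ref{eq:R1}) vary continuously when the two models are translated independently. We may therefore assume that $\T$ and $\T'$ are disjoint and contain no integers. Let $\rho_0,\rho_0'$ be the functions (\ref{eq:rho}) of the two models, and take $\Phi$ from Theorem \ref{thm:test}. Since $\Phi$ is periodic and stays bounded as $|\im t|\to\infty$, the function $(\rho_0-\rho_0')\Phi$ is periodic and decaying. All its poles are simple, and summing its residues gives
\begin{align}
\label{eq:identity}
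\sum_l\beta_l|\dot\Phi(t_l)|+\sum_l\beta_l'|\dot\Phi(t_l')|=-\sum_j\big(y(j)-y'(j)\big)\Res_j\Phi.
\end{align}
The last sum runs over the at most $2s$ poles of $\Phi$. The interference terms do not appear on the left, and every term there is positive.

The poles are distinct integers, so Lemma \ref{lem:product} gives $|\Res_j\Phi|\leq(2s)^C$. Every zero of $\Phi$ other than $t_l$ is at distance at least $3/2$ from $t_l$, except possibly the nearest point of $\T'$. The same lemma therefore gives
\begin{align*}
|\dot\Phi(t_l)|\geq(2s)^{-C}\min\{1,d(t_l,\T')\}.
\end{align*}
Inserting both estimates into (\ref{eq:identity}) proves (\ref{eq:R1}). Translating both models by $1/2$ gives the same inequality on the half-integers with $\cos^2(\pi t_l)$ in place of $\sin^2(\pi t_l)$. Adding the two completes the proof of \textbf{R1}.

\subsection{Derivation of \textbf{R2}}
Put $q(t)=\prod_l\sigma(t-t_l)$. Then $Q=q^2$ belongs to $\mathbb P_s$, the entries of $\bm P=q^2\bm R$ belong to $\mathbb P_{s-1}$, and (\ref{eq:R}) becomes $yQ=\bm w^T\bm P\bm w$. This is the linear system of \cite{kap} in real form. We relax it as follows.
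\hr
\textbf{R2-Alg:}
\begin{enumerate}[label=\arabic*.]
\item[] \textit{Input}: $n$, $\tilde y\in\mathbb P_{n-1}$, $\epsilon>0$.
\item[] \textit{Assumptions}: Those of \textbf{R2}.
\item[] \textit{Output}: $s$ and the estimates $\hat t_l$, $\hat b_l$.
\item For $k=1,2,\ldots$, look for $Q\in\mathbb P_k$ with mean value one and a symmetric $2\times2$ matrix $\bm P$ with entries in $\mathbb P_{k-1}$ such that
\begin{align}
\label{eq:sdp}
\big|\tilde y(t)Q(t)-\bm w(t)^T\bm P(t)\bm w(t)\big|\leq2\epsilon Q(t)\qquad\text{for all real }t.
\end{align}
Stop at the first $k$ for which a solution is found, and output $s=k$.
\item Compute the complex zeros of $Q$ modulo $n$. Group them into pairs at distance less than one, and output the midpoints $\hat t_l$.
\item Output $\hat b_l=2\pi^2\tr\bm P(\hat t_l)/\ddot Q(\hat t_l)$.
\end{enumerate}
\hr
Condition (\ref{eq:sdp}) says that two trigonometric polynomials, both linear in the unknowns, are nonnegative. It is therefore a semidefinite feasibility problem \cite{dumitrescu}. It also forces $Q\geq0$. The next theorem shows that this sign makes every solution close to the true one.

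In the rest of this section, $A\lesssim B$ means $A\leq(2sb_{\max})^CB$. We put $\mu=1/(4s)$ and let $\mathcal D_l$ be the disc $|t-t_l|\leq\mu/2$.
\begin{theorem}
\label{thm:robust}
Consider a model and an $\epsilon$ as in \textbf{R2}, and a grid $\tau+\mathbb Z$ at distance at least $\mu$ from $\T$. Let $Q\in\mathbb P_s$ be nonnegative and not zero, let $N\in\mathbb P_{s-1}$, and assume that $|\rho_\tau Q-N|\leq3\epsilon Q$ on the grid. After $Q$ and $N$ are multiplied by a positive constant that depends only on $Q$ and $\T$,
\begin{align*}
|Q/q^2-1|\lesssim\epsilon,\qquad|N/q^2-\rho_\tau|\lesssim\epsilon\qquad\text{on every circle }\partial\mathcal D_l.
\end{align*}
\end{theorem}
\begin{proof}
We may take $\tau=0$, and we write $\rho=\rho_0$. The function $G=Q/q^2$ is periodic and stays bounded as $|\im t|\to\infty$. Hence
\begin{align*}
G=\lambda+\sum_l\lambda_l\kappa(t-t_l)+\sum_l\frac{\nu_l}{\sigma(t-t_l)^2}
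\end{align*}
with real coefficients, and $\nu_l\geq0$ because $Q\geq0$. Normalize so that the largest coefficient has modulus one. On the integers and on the circles $\partial\mathcal D_l$, the moduli of $\kappa(t-t_l)$, $1/\sigma(t-t_l)$, $G$ and $\rho$ are all $\lesssim1$. For $\rho$, this uses $|\Gamma_{kl}|\leq b_{\max}$. Thus the periodic decaying function
\begin{align*}
h=G\rho-N/q^2
\end{align*}
satisfies $|h(j)|\leq3\epsilon G(j)\lesssim\epsilon$ at all integers $j$.

Consider the test function
\begin{align*}
\Phi(t)=\prod_l\frac{\sigma(t-t_l)^3}{\sigma(t-j_l)\sigma(t-j_l-1)\sigma(t-j_l-2)},\qquad j_l=\lceil t_l\rceil.
\end{align*}
The $l$th factor has its poles in $(t_l,t_l+3)$ and is positive outside $[t_l,j_l+2]$. By separation, the poles are distinct, and $\Phi(t)\sim-\phi_l(t-t_l)^3$ near $t_l$ with $\phi_l>0$ for every $l$. Lemma \ref{lem:product} gives $\phi_l\gtrsim1$, $|\Res_j\Phi|\lesssim1$, and $|\Phi|\gtrsim1$ on the circles.

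The residue of $h\Phi$ at $t_l$ is $-\nu_l\beta_l\phi_l$. Therefore
\begin{align*}
\sum_l\nu_l\beta_l\phi_l=\sum_jh(j)\Res_j\Phi\lesssim\epsilon.
\end{align*}
All terms on the left are nonnegative and $\beta_l\gtrsim1$, so $\nu_l\lesssim\epsilon$ for every $l$.

Now put $h_0=h-\rho\sum_l\nu_l\sigma(t-t_l)^{-2}$. Then $|h_0-h|\lesssim\epsilon$ on the integers and on the circles. The poles of $h_0$ have order at most three. Hence $h_0\Phi$ has only simple poles, located at the poles of $\Phi$, with residues $r_j$ that satisfy $|r_j|\lesssim\epsilon$ and $\sum_jr_j=0$. It follows that
\begin{align*}
h_0\Phi=\sum_jr_j\kappa(t-j),
\end{align*}
because the difference of the two sides is decaying and has no poles. So $|h_0\Phi|\lesssim\epsilon$ on each disc $\mathcal D_l$. At the center, $h_0\Phi$ equals $-\lambda_l\beta_l\phi_l$, which gives $|\lambda_l|\lesssim\epsilon$. On the boundary we get $|h_0|\lesssim\epsilon$, and hence $|h|\lesssim\epsilon$.

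Since $\epsilon$ is small, the normalization forces $|\lambda|=1$. Since $G\geq0$ at the integers, $\lambda=1$. Thus $|G-1|\lesssim\epsilon$ on the circles. The identity $N/q^2-\rho=(G-1)\rho-h$ gives the second estimate.
\end{proof}

We next verify the output of \textbf{R2-Alg}. A multiple of $(q^2,q^2\bm R)$ solves (\ref{eq:sdp}) for $k=s$. Let $(Q,\bm P)$ be any solution with $k\leq s$. Modulo $1/2$, the frequencies leave a gap of length at least $1/(2s)$, so some grid $\tau+\frac12\mathbb Z$ is at distance at least $\mu$ from $\T$. Apply Theorem \ref{thm:robust} with $N=\bm w(\tau)^T\bm P\bm w(\tau)$, and again with $\tau+1/2$ in place of $\tau$. The vectors $\bm w(\tau)$ and $\bm w(\tau+1/2)$ are orthonormal. After a rescaling, which does not affect the output, we obtain
\begin{align}
\label{eq:close}
|Q/q^2-1|\lesssim\epsilon,\qquad|\tr\bm P/q^2-\tr\bm R|\lesssim\epsilon\qquad\text{on }\partial\mathcal D_l.
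\end{align}

By Rouch\'e's theorem, $Q$ has exactly two zeros in each $\mathcal D_l$. A nonzero element of $\mathbb P_k$ has at most $2k$ zeros modulo $n$. Hence $k=s$ and there are no other zeros. The argument principle and an integration by parts give
\begin{align*}
2(\hat t_l-t_l)=-\frac1{2\pi i}\oint_{\partial\mathcal D_l}\log(Q/q^2)\,dt,
\end{align*}
so $|\hat t_l-t_l|\lesssim\epsilon$.

For the powers, note that $|q/\dot q(t_l)|\leq C$ on $\mathcal D_l$, because each factor of $q$ other than $\sigma(t-t_l)$ varies there by a factor of at most $e^{C\mu}$. Divide $Q$, $\bm P$ and $q^2$ by $\dot q(t_l)^2$. By (\ref{eq:close}) and the maximum principle, the entire functions $Q-q^2$ and $\tr\bm P-q^2\tr\bm R$ then have modulus $\lesssim\epsilon$ on $\mathcal D_l$, while $q^2$ and $q^2\tr\bm R$ have modulus $\lesssim1$. Cauchy's estimates give
\begin{align*}
|\ddot Q(\hat t_l)-2|\lesssim\epsilon,\qquad|\tr\bm P(\hat t_l)-b_l/\pi^2|\lesssim\epsilon.
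\end{align*}
Therefore $|\hat b_l-b_l|\lesssim\epsilon$.

It remains to bound the running time. The polynomial
\begin{align*}
N_0=\sum_l\frac{y(t_l)\,q^2}{\dot q(t_l)^2\sigma(t-t_l)^2}\in\mathbb P_{s-1}
\end{align*}
agrees with $y$ on $\T$. Since $|q(t)|\geq(2/\pi)^sd(t,\T)$ on the real line, Bernstein's inequality gives $|y-N_0|\leq M|q|$ with $M=b_{\max}n^{Cs}$. Put $\delta=\epsilon/M$, $Q=q^2+\delta^2$ and $\bm P=q^2\bm R+\delta^2N_0\bm I$. Then
\begin{align*}
|yQ-\bm w^T\bm P\bm w|\leq\delta^2M|q|\leq\epsilon Q/2,
\end{align*}
so (\ref{eq:sdp}) holds with slack at least $\epsilon\delta^2/2$. Since $b_{\max}\leq1/\epsilon$, the normalized feasible set for $k=s$ contains a ball of radius $2^{-\mathrm{poly}(n,\log(1/\epsilon))}$.

The feasible sets for $k\leq s$ also lie in a ball of radius $\mathrm{poly}(n,1/\epsilon)$. Indeed, $Q\geq0$ has mean one, and the coefficients of $\bm P$ can be read from those of $\bm w^T\bm P\bm w$ because $n>2k$. A violated constraint is found by minimizing a trigonometric polynomial in one variable. The ellipsoid method \cite{gls}, run for polynomially many steps for each $k$, therefore finds no solution for $k<s$ and finds one for $k=s$. Steps 2 and 3 need only root finding and evaluation to polynomially many bits. This proves \textbf{R2}.

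\section{Separation Below Three Bins}
\label{sec:below}
When $n\geq4s-1$, the argument of \cite{kap} gives uniqueness without separation for any number of snapshots. If two models have the same spectrum, then $(\rho_\tau-\rho_\tau')(qq')^2\in\mathbb P_{2s-1}$ vanishes at the $n$ points of a grid that avoids both frequency sets. It is then zero, so the frequencies and powers agree. The next result shows that no separation below three improves this condition by more than an additive constant.
\hr
\textbf{R3}: In each of the following cases, there are two models with two snapshots each, different frequency sets, and $y=y'$.
\begin{itemize}
\item For every $n\geq13$, with separation at least $3n/(n+6)$.
\item For every $\Delta<3$ and $n\geq C_\Delta$, with separation at least $\Delta$ and at most $n/4+C_\Delta$ frequencies in each model.
\end{itemize}
The same holds with one snapshot if $y=y'$ is required only at the integers. The frequencies can be taken to be non-integers.
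\hr
In the range where uniqueness does hold, it is exponentially unstable.
\hr
\textbf{R4}: Let $2\leq\Delta<3$, $s\geq C_\Delta$ and $n\geq4s-1$. There are two $\Delta$-separated single-snapshot models with at most $s$ frequencies each such that
\begin{align}
\label{eq:R4}
b_0\geq1,\qquad d(t_0,\T')\geq1,\qquad\|y-y'\|_\infty\leq C_\Delta\,2^{-c(3-\Delta)s}.
\end{align}
All powers can in addition be taken at most $C_\Delta$ if two snapshots are allowed, or if the norm is taken only over the integers. In all cases one can have $\sin^2(\pi t_0)\geq1/2$.
\hr
Together, \textbf{R1} and \textbf{R4} show that the resolution limit is three for every $J\geq1$.

\subsection{Derivation of \textbf{R3}}
We first construct pairs with an unrestricted number of snapshots. Write $\bm a\odot\bm b=\bm a\bm b^T+\bm b\bm a^T$.
\begin{theorem}
\label{thm:null}
Let $m\equiv n\pmod2$, and let $\Psi$ be a complex linear combination of the functions $e^{i\pi(2k-m)t/n}$, $0\leq k\leq m$. Let $\A$, $\A'$ and $\Cs=\{c_1,c_2\}$ be disjoint finite sets with union $\U$. Assume that
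\begin{enumerate}[label=\alph*.]
\item $c_1-c_2\notin\mathbb Z$ and $2|\U|>n+m$;
\item $E(t)=e^{-i\pi t}\Psi(t)$ is real and positive on $\A\cup\Cs$, and real and negative on $\A'$.
\end{enumerate}
Then there are models with frequency sets $\A\cup\Cs$ and $\A'\cup\Cs$ and with $y=y'$.
\end{theorem}
\begin{proof}
Let $\bm\psi$ be the entire extension of $(\re\Psi,\im\Psi)^T$ from the real line, and put
\begin{align*}
\bm D=\frac{\bm u\odot\bm\psi}{\prod_{a\in\U}\sigma(t-a)^2}.
\end{align*}
This matrix is periodic because $m\equiv n\pmod 2$, and it is decaying because $2|\U|>n+m$. Also, $\bm w^T\bm D\bm w=0$. At $a\in\U$ we have $\bm\psi(a)=E(a)\bm u(a)$. The double pole of $\bm D$ at $a$ is therefore removed by subtracting $\Lambda_{aa}\bm e_a\bm e_a^T$, where $\Lambda_{aa}$ has the sign of $E(a)$.

After these subtractions only simple poles remain. Subtracting any multiple of $\bm e_a\odot\bm e_b$ keeps the function $\bm w^T(\cdot)\bm w$ entire. So, at every stage, the residue $\bm M$ at a point $a$ satisfies $\bm w(a)^T\bm M\bm w(a)=0$. This means that $\bm M=\bm u(a)\odot\bm\xi$ for some real vector $\bm\xi$.

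For $a\notin\Cs$, the vectors $\bm e_{c_1}(a)$ and $\bm e_{c_2}(a)$ span $\mathbb R^2$, since $c_1-c_2\notin\mathbb Z$. We can thus remove the pole at $a$ by subtracting a real combination of $\bm e_a\odot\bm e_{c_1}$ and $\bm e_a\odot\bm e_{c_2}$. This leaves simple poles at $c_1$ and $c_2$ only, with opposite residues. The quadratic form of these residues vanishes on both $\bm w(c_1)$ and $\bm w(c_2)$, so they are multiples of $\bm u(c_1)\odot\bm u(c_2)$. Subtracting a multiple of $\bm e_{c_1}\odot\bm e_{c_2}$ removes both, and what remains is zero.

We have shown that $\bm D=\sum_{a,b\in\U}\Lambda_{ab}\bm e_a\bm e_b^T$ for a real symmetric matrix $\bm\Lambda$. Its block on $\A\cup\A'$ is diagonal, positive on $\A$ and negative on $\A'$. Let $\bm\Gamma$ be the block of $\bm\Lambda$ on $\A\cup\Cs$, extended by zeros, with a number $\Omega$ added to the two diagonal entries in $\Cs$. Put $\bm\Gamma'=\bm\Gamma-\bm\Lambda$, which is supported on $\A'\cup\Cs$. For large $\Omega$, both matrices are positive definite on their supports, by the Schur complement criterion. Finally, $y-y'=\bm w^T\bm D\bm w=0$.
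\end{proof}

To reduce the number of snapshots we use the matrix Fej\'er--Riesz theorem \cite{fejer}. It states that a square matrix trigonometric polynomial of degree at most $k$ that is positive semidefinite on the unit circle equals $\bm H\bm H^*$ there, where $\bm H$ is a matrix polynomial of the same size and of degree at most $k$.
\begin{lemma}
\label{lem:two}
Every model has the same frequencies, powers and spectrum as a model with two snapshots. If no frequency is an integer, it also has the same frequencies, powers and values $y(j)$, $j\in\mathbb Z$, as a model with one snapshot.
\end{lemma}
\begin{proof}
Factor $q^2\bm R=\bm H\bm H^*$, where $\bm H$ has degree at most $s-1$ in $e^{2\pi it/n}$. The two columns $\bm\gamma^1,\bm\gamma^2$ of $e^{-i\pi(s-1)t/n}\bm H/q$ are antiperiodic and decaying, with at most simple poles on $\T$. Their residues at $t_l$ are parallel to $\bm u(t_l)$, since $(q^2\bm R)(t_l)$ is a multiple of $\bm u(t_l)\bm u(t_l)^T$. Hence $\bm\gamma^j=\sum_lc_l^j\bm e_{t_l}$ and $y=\sum_{j=1}^2|\bm w^T\bm\gamma^j|^2$, which has the form (\ref{eq:kernel}). Comparing double poles gives $\sum_j|c_l^j|^2=b_l$.

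For the second claim, factor the nonnegative scalar polynomial $q^2\rho_0$ in the same way. On the real line this gives
\begin{align*}
\rho_0(t)=\Big|\sum_l\frac{c_l\sin\pi t_l}{\pi\sigma(t-t_l)}\Big|^2,\qquad|c_l|^2=b_l.
\end{align*}
At integers $t$, the right side equals $|\sum_lc_lK(t-t_l)|^2$.
\end{proof}

A small common translation moves all frequencies off the integers. It therefore remains only to choose the data in Theorem \ref{thm:null}.

For the first case of \textbf{R3}, let $p=\lceil(n+4)/3\rceil$ and $\Delta_0=n/p$. Then $2<\Delta_0<3$ and $\Delta_0\geq3n/(n+6)$. Take $m=n-2p$ and $\Psi=e^{i\pi mt/n}$, so that $E=e^{-2\pi it/\Delta_0}$. Modulo $n$, put
\begin{align}
\label{eq:lattice}
\Cs=\{0,\Delta_0\},\qquad\A=\Delta_0\mathbb Z\setminus\Cs,\qquad
\A'=\Delta_0\big(\mathbb Z+\tfrac12\big)\setminus\big\{-\tfrac{\Delta_0}2,\tfrac{\Delta_0}2,\tfrac{3\Delta_0}2\big\}.
\end{align}
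Both frequency sets are $\Delta_0$-separated, and $E$ has the required signs. Since $|\U|=2p-3$, the condition $2|\U|>n+m$ reads $n<3p-3$, which holds.

For the second case we may assume $2<\Delta<3$. Choose $a>3$ with $1-1/a<2/\Delta$. For large $H$, much larger $m$, and $n\geq ma$, put
\begin{align*}
\Psi(t)=\prod_{k=1}^m\sigma(t-ka-iH),\qquad\varphi(t)=\pi t-\arg\Psi(t),
\end{align*}
so that $E=|\Psi|e^{-i\varphi}$. The partial fraction expansion of the cotangent gives
\begin{align*}
\dot\varphi(t)=\pi-\sum_{k=1}^m\sum_{j\in\mathbb Z}\frac H{(t-ka-jn)^2+H^2}.
\end{align*}
The points $ka+jn$ are at least $a$ apart. Comparison with an integral shows that the double sum is at most $\pi/a+O(1/H)$ everywhere, and at least $\pi/a-O(1/H)$ on $I=[H^2,ma-H^2]$. Fix $H$ so large that
\begin{align*}
2\pi/3<\dot\varphi<\pi\quad\text{everywhere},\qquad\dot\varphi<2\pi/\Delta\quad\text{on }I.
\end{align*}
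Since $a>3$, we can then fix $m\leq C_\Delta$ with the parity of $n$ such that $|I|/3>m+8$.

Over one period, $\varphi$ increases by $\pi(n-m)$. So $E$ is positive at $N=(n-m)/2$ points and negative at $N$ points. In each of these two sets, consecutive points are between $2$ and $3$ apart, and they are more than $\Delta$ apart when both lie in $I$. Each set has some number $N_I$ of points in $I$, with $m+7<N_I\leq C_\Delta$.

From each set keep all points in $I$ and every second point outside $I$, omitting the two points adjacent to $I$. The result is $\Delta$-separated and has between $(N+N_I)/2-1$ and $(N+N_I)/2$ points. Let $\Cs$ consist of two consecutive positive points in $I$, and let $\A$ consist of the other retained positive points. Let $\A'$ consist of the retained negative points, except for the at most five that lie within distance three of $\Cs$. Then $c_1-c_2\notin\mathbb Z$ and
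\begin{align*}
|\U|>N+(m+7)-2-5=(n+m)/2.
\end{align*}
Both frequency sets are $\Delta$-separated and have at most $n/4+C_\Delta$ points. This proves \textbf{R3}.

\subsection{Derivation of \textbf{R4}}
The derivation has two steps. We first confine the example (\ref{eq:lattice}) to a short arc, using a power of the Dirichlet kernel as an envelope, much as powers of the Fej\'er kernel are used in \cite{moitra}. We then use the rest of the circle to merge two snapshots into one.
\begin{lemma}
\label{lem:local}
Let $2\leq\Delta<3$ and $n,s_0\geq C_\Delta$. There are two $\Delta$-separated two-snapshot models, each with at most $s_0$ frequencies, all in $[-s_0+1,s_0-1]$, and with all powers at most $C_\Delta$, such that
\begin{align*}
t_0=0,\qquad b_0=1,\qquad d(0,\T')\geq1,\qquad\|y-y'\|_\infty\leq C_\Delta2^{-c(3-\Delta)s_0}.
\end{align*}
\end{lemma}
\begin{proof}
Put $p=\lceil8/(3-\Delta)\rceil$ and $n_0=3p-4\leq24/(3-\Delta)$. Take the two-snapshot pair in dimension $n_0$ given by (\ref{eq:lattice}) and Lemma \ref{lem:two}. Its separation is $\Delta_0=3-4/p$. Translate and scale the pair so that a point of $\A$ lies at $0$ and has power one.

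Assume $n\geq2n_0^2$ and put $k=\lceil n/n_0\rceil$. Let $\lambda(z)=\sum_j\lambda_jz^j$ have degree at most $k/2$. Replace the generating polynomial $X(z)=\sum_jx_jz^j$ of each snapshot, in both models, by $k\lambda(z)X(z^k)$. The new polynomials have degree less than $n$, and the two new spectra are again equal. The identity
\begin{align*}
k\lambda_j\theta_l^{\,a}=\sum_{\vartheta^k=\theta_l}\lambda(1/\vartheta)\,\vartheta^{ak+j},\qquad0\leq j<k,\quad0\leq a<n_0,
\end{align*}
together with $n\leq n_0k$, shows that they are models in dimension $n$. Each $\theta_l$ is replaced by its $k$th roots $\vartheta$, with the amplitudes multiplied by $\lambda(1/\vartheta)$. In bins, the old frequency pattern is repeated $k$ times and scaled by $n/(n_0k)>1-1/k$. The new separation is thus at least $\Delta_0-3/k\geq3-8/p\geq\Delta$, and $d(0,\T')\geq\Delta/2\geq1$.

Let $r=\lfloor(s_0-1)/(2n_0)\rfloor$, which is at least two for large $s_0$, and let $m=\lfloor k/(2r)\rfloor+1$. Choose
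\begin{align*}
\lambda(z)=\Big(\frac{1+z+\cdots+z^{m-1}}m\Big)^r.
\end{align*}
Its degree is at most $k/2$, $\lambda(1)=1$, and $|\lambda(e^{-2\pi it/n})|\leq\min\{1,(rn_0/d(t,0))^r\}$. Delete all frequencies with $d(t,0)>2rn_0$. The separation is at least two, so at most $2rn_0+1\leq s_0$ frequencies remain in each model. For the same reason, the moduli of the deleted amplitudes sum to at most $C_\Delta2^{-r}$. Those of the remaining amplitudes sum to at most $C_\Delta r$. Since $|K|\leq1$, (\ref{eq:kernel}) shows that each spectrum changes by at most $C_\Delta r2^{-r}$, which gives the claim.
\end{proof}

The next theorem shows that any difference of two spectra can be approximated by a difference of single-snapshot spectra, at the cost of a proportional number of extra frequencies.
\begin{theorem}
\label{thm:one}
Consider two models for which $\U=\T\cup\T'$ has $k$ points and contains no integer. Let $\mathcal Z$ be any set, disjoint from $\U$, that consists of $3k-1$ integers and one half-integer. For every $\delta>0$ there are single-snapshot models, with frequencies in $\T\cup\mathcal Z$ and in $\T'\cup\mathcal Z$, whose spectra $y_1,y_1'$ satisfy
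\begin{align*}
\|(y_1-y_1')-(y-y')\|_\infty\leq\delta.
\end{align*}
The power at each point of $\T\setminus\T'$ is at least its original value.
\end{theorem}
\begin{proof}
Put $\A=\T\setminus\T'$, $\A'=\T'\setminus\T$ and $\W=\U\cup\mathcal Z$. By (\ref{eq:R}),
\begin{align*}
y-y'=\bm w^T\bm D\bm w,\qquad\bm D=\sum_{a,b\in\U}\Lambda_{ab}\bm e_a\bm e_b^T,
\end{align*}
where $\bm\Lambda$ is real symmetric, with $\Lambda_{aa}>0$ on $\A$ and $\Lambda_{aa}<0$ on $\A'$. Let $\mathbb V$ be the real span of the $\bm e_a$, $a\in\W$. We will find $\bm\gamma,\bm\gamma',\bm\eta,\bm\xi\in\mathbb V$ with
\begin{align}
\label{eq:decomp}
\bm D=\bm\gamma\bm\gamma^T-\bm\gamma'\bm\gamma'^T+\bm\eta\odot\bm\xi,
\end{align}
such that $\bm\gamma$ has no pole on $\A'$, $\bm\gamma'$ has none on $\A$, and $\bm\eta$ has none on $\U$.

\textit{Choice of $\bm\eta$.} Split $\mathcal Z$ into a set $\B$ of $2k-1$ integers, a set $\Cs$ of $k$ integers, and the half-integer $c_0$. Define
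\begin{align*}
f_+=\frac{\prod_{a\in\B}\sigma(t-a)}{\prod_{a\in\W\setminus\B}\sigma(t-a)},\qquad
\bm\eta=\bm e_{c_0}+\sum_{b\in\Cs}h_b\bm e_b.
\end{align*}
Write $[\bm a,\bm b]=a_1b_2-a_2b_1$. At each $a\in\W$ that is not a pole of $\bm\eta$, put
\begin{align*}
r_a=\Res_a[\bm e_a,\bm\eta]=-\bm w(a)^T\bm\eta(a)/\pi.
\end{align*}
The matrix $(K(a-b))_{a\in\U,\,b\in\Cs}$ is invertible. Indeed, up to nonzero row and column factors, it is the Cauchy matrix with entries $1/(e^{2\pi ia/n}-e^{2\pi ib/n})$. We can therefore choose real $h_b$ such that
\begin{align*}
r_a=\Res_af_+/\sqrt{|\Lambda_{aa}|}\quad\text{on }\A\cup\A',\qquad r_a=1\quad\text{on }\T\cap\T'.
\end{align*}
The second component of $\bm\eta$ is $\pm1/(\pi\sigma(t-c_0))$. Hence $\bm\eta$ has no complex zeros, its norm has exact order $e^{-\pi|\im t|/n}$ at infinity, and $r_a\neq0$ at integer points as well. So at every $a\in\W$, either $\bm\eta$ has a pole or $r_a\neq0$.

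\textit{Choice of $\bm\gamma$ and $\bm\gamma'$.} Let $\mathbb S$ be the space of periodic decaying functions that are real on the real line and have at most simple poles, all in $\W$. Such a function is determined by its residues, which sum to zero. Thus $\dim\mathbb S\leq|\W|-1$.

The map $\bm\gamma\mapsto[\bm\gamma,\bm\eta]$ sends $\mathbb V$ into $\mathbb S$, because at a common pole the two residues are parallel. Suppose that $[\bm\gamma,\bm\eta]=0$. Then $\bm\gamma$ has no pole where $r_a\neq0$, so it equals $\bm\eta$ times a bounded entire function. The kernel is therefore $\mathbb R\bm\eta$, and the map is onto.

Consider $\rho=\sum_{a,b\in\U}\Lambda_{ab}[\bm e_a,\bm\eta][\bm e_b,\bm\eta]$. It has at most double poles, all in $\W\setminus\B$, and it is $O(e^{-4\pi|\im t|/n})$ at infinity. The function $f_+$ belongs to $\mathbb S$, vanishes only on $\B$, and has exact order $e^{-2\pi|\im t|/n}$. Therefore $f_-=\rho/f_+$ also belongs to $\mathbb S$. The coefficient of $(t-a)^{-2}$ in $\rho$ at $a\in\U$ is $\Lambda_{aa}r_a^2$. By the choice of $r_a$, the residues of $f_+$ and $f_-$ are equal on $\A$ and opposite on $\A'$.

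Choose $\bm\gamma,\bm\gamma'\in\mathbb V$ with
\begin{align*}
[\bm\gamma,\bm\eta]=\tfrac12(f_++f_-),\qquad[\bm\gamma',\bm\eta]=\tfrac12(f_+-f_-).
\end{align*}
Then $\bm\gamma$ has no pole on $\A'$, and $\bm\gamma'$ has none on $\A$. For $a\in\A$, the coefficient of $\bm e_a$ in $\bm\gamma$ is $\sqrt{\Lambda_{aa}}$.

\textit{Choice of $\bm\xi$.} Put $\bm D_1=\bm D-\bm\gamma\bm\gamma^T+\bm\gamma'\bm\gamma'^T$. Its quadratic form at $(\eta_2,-\eta_1)^T$ equals $\rho-f_+f_-=0$. Hence $\bm D_1=\bm\eta\odot\bm\xi$ for a unique meromorphic $\bm\xi$, which is antiperiodic and real on the real line. The Frobenius norm satisfies $\|\bm\eta\odot\bm\xi\|\geq\|\bm\eta\|\|\bm\xi\|$, so $\bm\xi$ is decaying and has no poles outside $\W$.

At $a\in\W$, the pole of $\bm D_1$ has order at most two, and the coefficient of $(t-a)^{-2}$ is a multiple of $\bm u(a)\bm u(a)^T$. There are two cases.
\begin{itemize}
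\item If $\bm\eta$ has a pole at $a$, then $\bm\xi$ has at most a simple pole. Comparing the coefficients of $(t-a)^{-2}$ shows that its residue is parallel to $\bm u(a)$.
\item If $r_a\neq0$, then $\bm\eta(a)$ is not parallel to $\bm u(a)$. No nonzero matrix $\bm\eta(a)\odot\bm b$ is then a multiple of $\bm u(a)\bm u(a)^T$, so the pole of $\bm\xi$ is at most simple. Moreover, $\bm w^T\bm D_1\bm w=2(\bm w^T\bm\eta)(\bm w^T\bm\xi)$ is entire and $\bm w(a)^T\bm\eta(a)\neq0$. So the residue of $\bm\xi$ is again parallel to $\bm u(a)$.
\end{itemize}
Thus $\bm\xi\in\mathbb V$, and (\ref{eq:decomp}) holds.

\textit{The two signals.} Write $\bm\xi=\bm\zeta-\bm\zeta'$ with $\bm\zeta,\bm\zeta'\in\mathbb V$, where $\bm\zeta$ has no pole on $\A'$ and $\bm\zeta'$ has none on $\A$. For $\Omega>0$, put
\begin{align*}
y_1=\big|\bm w^T\big(\bm\gamma+i\Omega\bm\eta+i\bm\zeta/\Omega\big)\big|^2,\qquad
y_1'=\big|\bm w^T\big(\bm\gamma'+i\Omega\bm\eta+i\bm\zeta'/\Omega\big)\big|^2.
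\end{align*}
By (\ref{eq:kernel}), these are single-snapshot spectra with the required frequencies and powers. The terms in $\Omega^2$ cancel in their difference, and (\ref{eq:decomp}) gives
\begin{align*}
y_1-y_1'=y-y'+\Omega^{-2}\big((\bm w^T\bm\zeta)^2-(\bm w^T\bm\zeta')^2\big).
\end{align*}
The last term tends uniformly to zero as $\Omega\to\infty$.
\end{proof}

To obtain \textbf{R4}, apply Lemma \ref{lem:local} with $s_0=\lfloor s/7\rfloor$. Translate both models by a number in $(1/4,3/4)$, chosen so that no frequency is an integer. Then $\sin^2(\pi t_0)\geq1/2$, and all frequencies lie in $[-s_0,s_0]$. This proves the statement for two snapshots. The second part of Lemma \ref{lem:two} gives the statement for one snapshot observed at the integers.

Finally, apply Theorem \ref{thm:one}, where $k\leq2s_0$, with $\delta=2^{-s}$ and
\begin{align*}
\mathcal Z=\{s_0+3j:\ 1\leq j<3k\}\cup\{s_0+9k+\tfrac12\}.
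\end{align*}
Since $n\geq4s-1\geq20s_0+4$, these points are at least three bins from each other and from $[-s_0,s_0]$. The resulting single-snapshot models are $\Delta$-separated, have at most $7s_0\leq s$ frequencies each, and satisfy (\ref{eq:R4}). This proves \textbf{R4}.

\end{document}
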